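\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmi}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}

\title[Weighted volumes of sets of singular matrices]{The least weighted volume of the set of matrices of corank two, and lower bounds in higher corank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $v$ be the volume of the set of real $n\times n$ matrices of norm one and corank $\mu$, divided by the volume of the unit sphere of the same dimension. For the Frobenius norm Lerario proved that $v=\Theta(n^{\mu^2/2})$, the order of the square root of the degree. We study how small $v$ can become, for $\mu\geq2$, when the entries are given arbitrary positive weights or, more generally, when each row is given its own Euclidean norm.

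For all these norms and all $n>\mu$ we prove:
$$v\geq\binom n2\quad\textrm{if }\mu=2,\qquad\qquad v\geq(4\mu)^{-\mu^2}n^{\mu^2/2}\quad\textrm{if }2\leq\mu\leq6.$$
Equality holds in the first bound exactly when the norms of the rows are proportional. The Frobenius norm is also a global minimizer in this class for $\mu=n-1$, and a local minimizer for every $\mu$, although it is a saddle point among all Euclidean norms. For $\mu\geq7$ we obtain the exponent $\mu^2/2$ when a fixed proportion of the rows have uniformly comparable norms, and an exponent of order $\mu\log\mu$ without this assumption.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the dependence on the norm of the volume of a real determinantal variety. In probabilistic terms, we ask how few real matrices of a given corank a random linear space can contain on average, if the matrices spanning it have independent Gaussian entries with unequal variances.

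\subsection{The Frobenius case}
Throughout the paper $2\leq\mu<n$ and:
$$Z=\{A\in\mathcal M(n,\RR)\,|\,\dim\ker A=\mu\},\qquad r=n-\mu,\qquad c=\mu^2,\qquad D=n^2-\mu^2.$$
Thus $Z$ is a smooth cone of dimension $D$ and codimension $c$. Given a Euclidean norm on $\mathcal M(n,\RR)$, we measure volumes with it and set:
$$v=\frac{|Z\cap\{\|A\|=1\}|}{|S^{D-1}|}.$$
Let $A_0,\ldots,A_c$ be independent, with density proportional to $e^{-\|A\|^2/2}$. By the integral geometry formula \cite{Howard}:
\begin{equation}\label{igf}
v=\EE\,\mathrm{Card}\{[x]\in\RP^c\,|\,x_0A_0+\cdots+x_cA_c\in Z\}.
\end{equation}
The number of complex solutions does not depend on the norm. It is the degree:
$$d=\prod_{k=0}^{\mu-1}\frac{(n+k)!\,k!}{(n-\mu+k)!\,(\mu+k)!}=\Theta\big(n^{\mu^2}\big).$$

Write $v_F$ for the value of $v$ in the Frobenius norm. For corank one it was found by Edelman, Kostlan and Shub \cite{EKS}. Lerario \cite{Lerario} treated every corank (see also Beltr\'an \cite{Beltran}) and proved a square root law for fixed $\mu$:\footnote{We rederive the product in Remark \ref{wishart}. The closed formula in \cite{Lerario} has to be multiplied by $\mu^2$, because Lemma 1 there uses $|S^{c-1}|$ in place of the volume $|S^{c-1}|/c$ of the unit ball. The order of growth is unaffected.}
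\begin{equation}\label{frob}
v_F=\prod_{j=1}^{r}\frac{\Gamma(\frac j2)\,\Gamma(\frac j2+\mu)}{\Gamma(\frac{j+\mu}2)^2}=\Theta\big(n^{\mu^2/2}\big).
\end{equation}
These computations use the joint density of the singular values, which is available because of orthogonal invariance.

\subsection{The weighted case}
Let $a_1,\ldots,a_n\in\RR^n$ be the rows of $A$. A \emph{row norm} is a norm of the form:
$$\|A\|^2=\sum_{i=1}^n|a_i|_i^2,\qquad |a|_i^2=a^TC_i^{-1}a,$$
with $C_1,\ldots,C_n$ positive definite. The corresponding random matrix has independent centered Gaussian rows with covariances $C_i$. When the $C_i$ are diagonal we get the \emph{weighted norms} $\|A\|^2=\sum a_{ij}^2/\sigma_{ij}^2$, for which the entries are independent with variances $\sigma_{ij}^2>0$.

The maps $C_i\mapsto t_i\,gC_ig^T$, with $t_i>0$ and $g$ invertible, come from linear maps preserving $Z$, and so they preserve $v$. In particular $v=v_F$ if the $C_i$ are all proportional. For a weighted norm this means that the matrix $(\sigma_{ij})$ has rank one.

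The upper bound in \eqref{frob} does not survive the introduction of weights: a standard degeneration brings $v$ arbitrarily close to $d$ (Proposition \ref{sup}). Our subject is the lower bound. As far as we know, the only one previously available for all weights and $\mu\geq2$ is $v\geq1$ for odd $d$.

\begin{thmi}[Corank two and rank one]
Let $n\geq3$. For every row norm:
$$v\geq v_F=\binom n2\quad\textrm{if }\mu=2,\qquad\quad v\geq v_F=\frac{\sqrt\pi\,\Gamma(n-\frac12)}{\Gamma(\frac n2)^2}\quad\textrm{if }\mu=n-1.$$
In both cases equality holds if and only if $C_1,\ldots,C_n$ are proportional.
\end{thmi}

\begin{example}[Real nodes of a determinantal threefold]
Let $A_0,\ldots,A_4$ be independent copies of a matrix with independent entries $N(0,\sigma_{ij}^2)$. The threefold
$$\det(x_0A_0+\cdots+x_4A_4)=0$$
almost surely has $n^2(n^2-1)/12$ complex singular points, namely the points of corank two. Whatever the positive variances, on average at least $\binom n2$ of them are real. Every number in the interval
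$$\left[\frac{n(n-1)}2,\ \frac{n^2(n^2-1)}{12}\right)$$
is the average for some choice of variances. For a quintic, this is every number from $10$ up to, but not including, $50$.
\end{example}

\begin{example}[Bilinear systems]
Consider $2n-2$ independent equations $\sum\tau_{ij}g_{ij}x_iy_j=0$ on $\RP^{n-1}\times\RP^{n-1}$, with $g_{ij}$ standard Gaussians and the same $\tau_{ij}>0$ in each equation. The average number of solutions is $v$, for $\mu=n-1$ and $\sigma_{ij}=1/\tau_{ij}$. So the invariant model $\tau_{ij}=1$, which is among the multihomogeneous systems studied by McLennan \cite{McLennan}, has the fewest real solutions on average.
\end{example}

\begin{example}[Symmetric matrices behave differently]
On $\Sym(3,\RR)$ take the norm $\sum q_{ii}^2+\e^2\sum_{i\neq j}q_{ij}^2$. The matrices of corank two are the $\pm xx^T$. Their normalized volume is the average number of real intersections of two independent conics
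$$\sum_i g_{ii}x_i^2+\sqrt2\,\e\sum_{i<j}g_{ij}x_ix_j=0.$$
For $\e=1$ this average is $2$ by \cite{ShubSmale}. For $\e=0$ the equations are linear in the $x_i^2$. They have four simple complex solutions, which are all real with probability $1/4$ and all nonreal otherwise. Hence the volume tends to $1$ as $\e\to0$, and the Frobenius norm is not a minimizer.
\end{example}

For the remaining coranks we prove minimality locally. The same computation shows that the rows do have to be independent.

\begin{thmi}[Every corank, near the Frobenius norm]
Let $2\leq\mu<n$. Every row norm sufficiently close to the Frobenius norm satisfies $v\geq v_F$, with equality only if the $C_i$ are proportional. If two of the rows are allowed to be correlated, there are Euclidean norms arbitrarily close to the Frobenius norm with $v<v_F$.
\end{thmi}

The area-minimizing properties of determinantal cones have been studied by Kerckhove and Lawlor \cite{KL} and recently by Cui, Jiao and Zhu \cite{CJZ}. In that problem the boundary of the truncated cone is fixed. A change of norm moves the boundary, and by the last theorem it can lower the volume.

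\subsection{Asymptotics for the weighted case}
Next we fix $\mu$ and look for bounds in $n$ that are uniform in the norm.

\begin{thmi}[The square root law as a lower bound]
Let $2\leq\mu<n$ and consider any row norm.
\begin{enumerate}
\item If $\mu\leq6$, then $v\geq(4\mu)^{-\mu^2}n^{\mu^2/2}$.
\item If $k$ of the matrices $C_i$ satisfy $C_0\preceq C_i\preceq\kappa^2C_0$ for some positive definite $C_0$ and some $\kappa\geq1$, then $v\geq\gamma_\mu\,\kappa^{-2\mu^4}k^{\mu^2/2}$. Here $\gamma_\mu>0$ depends only on $\mu$.
\item If $s$ is an integer with $2\leq2^s\leq\mu$, then $v\geq(4\mu)^{-\mu^2}n^{(s-1/2)2^s+1}$.
\end{enumerate}
\end{thmi}

Thus for $2\leq\mu\leq6$ the infimum of $v$ over all weights is $\Theta(n^{\mu^2/2})$, while the supremum is $\Theta(n^{\mu^2})$. This range of $\mu$ covers all the singular strata of a generic determinantal hypersurface in $\RP^m$ for $m\leq48$.

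Two questions are left open. We do not know whether the exponent $\mu^2/2$ is a lower bound for all row norms when $\mu\geq7$ (see Remark \ref{seven}). We also do not know whether $v_F$ is the exact global minimum when $3\leq\mu\leq n-2$.

\subsection{Structure of the paper}
Section \ref{sec:rows} writes $v$ as an integral over a Grassmannian and finds its supremum. Section \ref{sec:min} contains the exact results: Theorem \ref{two} for corank two, Theorem \ref{one} for rank one and Theorem \ref{local} for the second variation. Section \ref{sec:schubert} bounds $v$ from below by counting real solutions of Schubert problems. The asymptotic bounds are deduced in Section \ref{sec:asy}, as Theorems \ref{asy} and \ref{comparable}.

\section{Row spaces and the degree}\label{sec:rows}

Polar coordinates on $Z$ and on $\RR^D$ give:
\begin{equation}\label{gauss}
v=\lambda(Z),\qquad d\lambda=(2\pi)^{-D/2}e^{-\|A\|^2/2}\,d\mathrm{vol}_Z.
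\end{equation}

Fix a row norm. Let $G$ be the Grassmannian of $r$-planes $R\subset\RR^n$, so that $T_RG=\mathrm{Hom}(R,\RR^n/R)$. The norm $|\cdot|_i$ induces a norm on $R$ and a quotient norm on $\RR^n/R$, which we denote by the same symbol. Let $\xi_1,\ldots,\xi_n\in R$ be independent, with $\xi_i$ standard Gaussian for $|\cdot|_i$. We define random quadratic forms on $T_RG$:
$$h_i(\phi)=|\phi(\xi_i)|_i^2,\qquad h_I=\sum_{i\in I}h_i,\qquad h=\sum_{i=1}^nh_i.$$
The square roots of their determinants are densities on $G$.

\begin{lemma}\label{coarea}
For every row norm and every $I\subset\{1,\ldots,n\}$ with $r$ elements:
$$v=(2\pi)^{-r\mu/2}\int_G\EE\sqrt{\det h}\qquad\textrm{and}\qquad1=(2\pi)^{-r\mu/2}\int_G\EE\sqrt{\det h_I}.$$
\end{lemma}

\begin{proof}
The map sending $A\in Z$ to its row space is a submersion onto $G$. Its fiber over $R$ is open and of full measure in $R\oplus\cdots\oplus R$. The tangent vectors at $A$ lying over $\phi\in T_RG$ are the matrices $\dot A$ such that $\dot a_i\equiv\phi(a_i)$ modulo $R$ for all $i$. For a row norm the rows can be minimized separately, so the shortest of these vectors has squared length $\sum|\phi(a_i)|_i^2$. The coarea formula gives:
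$$\int_Ze^{-\|A\|^2/2}\,d\mathrm{vol}_Z=(2\pi)^{nr/2}\int_G\EE\sqrt{\det h}.$$
Since $D=nr+r\mu$, this is the first identity.

For the second, apply the same argument to the matrices of rank $r$ with rows indexed by $I$. They have full measure in a Euclidean space of dimension $r^2+r\mu$, so the analogue of \eqref{gauss} has total mass one.
\end{proof}

\begin{remark}\label{wishart}
For the Frobenius norm $\sqrt{\det h}=(\det W)^{\mu/2}$ in orthonormal bases, where $W=\sum\xi_i\xi_i^T$ is an $r\times r$ Wishart matrix with $n$ degrees of freedom. Its determinant is distributed as a product of independent $\chi^2_{\mu+j}$, $1\leq j\leq r$. For $h_I$ the same holds with $\chi^2_j$. Dividing the two identities of Lemma \ref{coarea} gives the product in \eqref{frob}.

The weight $(\det W)^{\mu/2}$ adds $\mu$ degrees of freedom. Hence, under the probability $\lambda/v_F$, the squares of the nonzero singular values of $A$ are the eigenvalues of an $r\times r$ Wishart matrix $W$ with $n+\mu$ degrees of freedom. As $r(n+\mu)=D$, this matrix satisfies:
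\begin{equation}\label{moments}
\EE\tr W=D,\qquad\EE(\tr W)^2=D(D+2),\qquad\EE\tr W^2=D(2n+1).
\end{equation}
\end{remark}

\begin{prop}\label{sup}
Every row norm satisfies $1\leq v\leq d$. Every number in $[v_F,d)$ is the value of $v$ for some weighted norm.
\end{prop}

\begin{proof}
The lower bound follows from $h\succeq h_I$, and the upper bound from \eqref{igf}.

By \cite{Sturmfels} the ideal of the minors of order $r+1$ has a squarefree monomial initial ideal. So for suitable integers $w_{ij}$ the projective closures of
$$Z_t=\{(t^{w_{ij}}a_{ij})\,|\,A\in Z\}$$
form a flat family whose fiber at $t=0$ is a reduced union of coordinate subspaces, $d$ of them of top dimension. Almost every $\RP^c$ meets this fiber transversally in $d$ real smooth points. The family is smooth at these points, so they persist as real points for small $t>0$.

By Fatou's lemma the normalized Frobenius volume of $Z_t$ tends to $d$. This volume is $v$ for the weights $\sigma_{ij}=t^{-w_{ij}}$. It is continuous in $t$ and equals $v_F$ at $t=1$.
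\end{proof}

\section{Exact minima}\label{sec:min}

\subsection{Corank two}
When $\mu=2$, each row gives the plane $\RR^n/R$ an area form as well as a metric. We compare the two by the following inequality of Robertson \cite{Robertson}, a form of Wirtinger's inequality.

\begin{lemma}\label{wirtinger}
Let $h$ be real positive definite and $\omega$ real skew-symmetric, both of size $2r$, with $h+\sqrt{-1}\,\omega\succeq0$. Then $\det h\geq\det\omega$, with equality if and only if $h+\sqrt{-1}\,\omega$ has rank $r$.
\end{lemma}

\begin{proof}
The Hermitian matrix $\sqrt{-1}\,h^{-1/2}\omega h^{-1/2}$ has eigenvalues $\pm s_1,\ldots,\pm s_r$, and the hypothesis gives $0\leq s_j\leq1$. We have $\det\omega=\det h\prod s_j^2$, and the corank of $h+\sqrt{-1}\,\omega$ is the number of $s_j$ equal to one.
\end{proof}

\begin{thm}\label{two}
Let $\mu=2$ and $n\geq3$. Every row norm satisfies $v\geq\binom n2$, with equality if and only if the $C_i$ are proportional.
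\end{thm}

\begin{proof}
Fix $R$ and vectors $\xi_i$ spanning it, and choose bases of $R$ and $\RR^n/R$. Let $N_i$ be the $2\times2$ Gram matrix of the $i$-th quotient norm, and set:
$$\delta_i=\sqrt{\det N_i},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad M=\sum_i\delta_i\,\xi_i\xi_i^T,\qquad\omega=M\otimes J.$$
In these bases $h_i=\xi_i\xi_i^T\otimes N_i$. The Hermitian matrix $N_i+\sqrt{-1}\,\delta_iJ$ has positive trace and determinant zero, so it equals $z_iz_i^*$ for some nonzero $z_i\in\CC^2$. Therefore:
\begin{equation}\label{psd}
h+\sqrt{-1}\,\omega=\sum_i(\xi_i\otimes z_i)(\xi_i\otimes z_i)^*\succeq0.
\end{equation}

For $|I|=r$ let $\Xi_I$ be the square matrix with columns $\xi_i$, $i\in I$. Then
$$h_I=(\Xi_I\otimes1_2)\,\mathrm{diag}(N_i)_{i\in I}\,(\Xi_I\otimes1_2)^T,$$
so that $\sqrt{\det h_I}=(\det\Xi_I)^2\prod_{i\in I}\delta_i$. Lemma \ref{wirtinger} and the Cauchy--Binet formula give:
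\begin{equation}\label{key}
\sqrt{\det h}\ \geq\ \sqrt{\det\omega}=\det M=\sum_{|I|=r}\sqrt{\det h_I}.
\end{equation}
Now take expectations and integrate over $G$. By Lemma \ref{coarea} the left side gives $v$, and each of the $\binom nr=\binom n2$ terms on the right gives one.

Suppose that $v=\binom n2$. By continuity \eqref{key} is an equality for every $R$ and every spanning family $(\xi_i)$. Choose the $\xi_i$ so that any $r$ of them are independent. The matrix \eqref{psd} has rank $r$, so for $j>r$ the vector $\xi_j\otimes z_j$ lies in the span of $\xi_1\otimes z_1,\ldots,\xi_r\otimes z_r$. All the coordinates of $\xi_j$ in the basis $\xi_1,\ldots,\xi_r$ are nonzero, and this forces $z_j\in\CC z_i$ for every $i\leq r$. Hence the matrices $N_i=\mathrm{Re}(z_iz_i^*)$ are proportional.

The $i$-th quotient norm is dual to the restriction of $C_i$ to the plane $R^\perp$. So $x^TC_ix/x^TC_jx$ is constant on every plane, and therefore constant. Conversely, proportional $C_i$ give $v=v_F$, which is $\prod_{j=1}^r\frac{j+2}{j}=\binom n2$ by \eqref{frob}.
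\end{proof}

\subsection{Rank one}
We use the following formula of Kabluchko and Zaporozhets \cite{KZ}. Let $f_1,\ldots,f_b$ be independent smooth centered Gaussian fields of unit variance on an open subset of $\RR^b$, with nondegenerate differentials and almost surely nondegenerate common zeros. The expected number of their common zeros is:
\begin{equation}\label{kz}
\frac{b!}{(2\pi)^b}\int V(\mathcal E_1,\ldots,\mathcal E_b).
\end{equation}
Here $V$ is the mixed volume, and $\mathcal E_j$ is the ellipsoid in the cotangent space with support function $\phi\mapsto(\EE\,df_j(\phi)^2)^{1/2}$.

\begin{thm}\label{one}
Let $\mu=n-1$. Every row norm satisfies $v\geq v_F$, with equality if and only if the $C_i$ are proportional.
\end{thm}

\begin{proof}
Here $G=\RP^\mu$ and $h=\sum g_i^2H_i$, where $g\in\RR^n$ is standard Gaussian and $H_i$ is the round metric of $G$ defined by $|\cdot|_i$. Let $E$ and $E_i$ be the ellipsoids in $T_R^*G$ with support functions $\sqrt h$ and $\sqrt{H_i}$. The Cauchy--Schwarz inequality gives
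$$|g|\sqrt h\geq\sum_i g_i^2\sqrt{H_i},\qquad\textrm{that is,}\qquad|g|E\supset\sum_i g_i^2E_i.$$
With $B^\mu$ the unit ball, we obtain:
\begin{equation}\label{mixed}
|B^\mu|\sqrt{\det h}=|E|\geq|g|^{-\mu}\sum_{i_1,\ldots,i_\mu}g_{i_1}^2\cdots g_{i_\mu}^2\,V(E_{i_1},\ldots,E_{i_\mu}).
\end{equation}

Apply \eqref{kz}, in an affine chart, to $f_j(x)=\ell_j(x)/|x|_{i_j}$, where the $\ell_j$ are independent Gaussian linear forms with $\EE\,\ell_j(x)^2=|x|_{i_j}^2$. Then $\mathcal E_j=E_{i_j}$, and there is almost surely exactly one common zero. So every mixed volume in \eqref{mixed} has integral $(2\pi)^\mu/\mu!$, and the integral of the right side of \eqref{mixed} does not depend on the norm. For the Frobenius norm \eqref{mixed} is an equality. Lemma \ref{coarea} now gives $v\geq v_F$.

If $v=v_F$, the Cauchy--Schwarz inequality above is an equality almost everywhere, so all the $H_i$ coincide. Then the inner products on $\RR^n$ have the same pairs of orthogonal lines, namely the pairs at distance $\pi/2$. Hence they are proportional.
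\end{proof}

\subsection{The second variation}
In this subsection $\|\cdot\|$ is the Frobenius norm. Every Euclidean norm has the form $A\mapsto\|e^SA\|$ for a symmetric operator $S$ on $\RR^n\otimes\RR^n$, and we write $v(S)$ for the corresponding value of $v$. Under $O(n)\times O(n)$ the space of these operators splits into five pairwise nonisomorphic, absolutely irreducible summands:
\begin{equation}\label{split}
\RR\ \oplus\ (\Sym_0\otimes1)\ \oplus\ (1\otimes\Sym_0)\ \oplus\ (\Sym_0\otimes\Sym_0)\ \oplus\ (\Lambda\otimes\Lambda).
\end{equation}
Here $\Sym_0$ and $\Lambda$ are the spaces of traceless symmetric and of skew-symmetric matrices. Let $S_+$ and $S_-$ be the components of $S$ in the last two summands.

\begin{prop}\label{hessian}
As $S\to0$:
$$\frac{v(S)}{v_F}=1+\frac{2\mu^2r}{(n-1)^2}\left(\frac{\|S_+\|^2}{(n+2)^2}-\frac{\|S_-\|^2}{n^2}\right)+O(\|S\|^3).$$
\end{prop}

\begin{proof}
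Let $\pi_T$ and $\pi_N$ be the projections onto the tangent and normal spaces of $Z$ at $A$. By \eqref{gauss}:
$$v(S)=(2\pi)^{-D/2}\int_Z\det\big(\pi_Te^{2S}|_{T_AZ}\big)^{1/2}e^{-\|e^SA\|^2/2}\,d\mathrm{vol}_Z.$$
This is a smooth invariant function of $S$. It is constant on each of the first three summands of \eqref{split}, where $e^S$ preserves $Z$. By Schur's lemma its differential at zero vanishes, and the Hessian of $v/v_F$ has the form $\mathcal H(S)=\theta_+\|S_+\|^2+\theta_-\|S_-\|^2$. Expanding the integrand to second order gives:
$$\mathcal H(S)=\int_Z\Big((\tau-f)^2+2\|\pi_NS\pi_T\|^2-2\|SA\|^2\Big)\frac{d\lambda}{v_F},$$
where $\tau=\tr(\pi_TS)$ and $f=\langle A,SA\rangle$.

To find $\theta_\pm$, let $\e=\pm1$ and average over $S=P\otimes Q$, that is $SA=PAQ^T$. We take $P$ and $Q$ to be independent centered Gaussian matrices, both with covariance
$$\EE P_{ij}P_{kl}=\delta_{ik}\delta_{jl}+\e\,\delta_{il}\delta_{jk}.$$
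They are symmetric for $\e=1$ and skew-symmetric for $\e=-1$. By invariance we may take $A=\mathrm{diag}(s_1,\ldots,s_r,0,\ldots,0)$, and we put $W=\mathrm{diag}(s_1^2,\ldots,s_r^2)$. The normal space is the lower right $\mu\times\mu$ block, so:
$$\tau=\sum_{\min(i,j)\leq r}P_{ii}Q_{jj},\qquad f=\sum_{i,j\leq r}s_is_jP_{ij}Q_{ij}.$$
The averages over $P$ and $Q$ are:
\begin{gather*}
\EE\tau^2=(2+2\e)D,\qquad\EE\tau f=(2+2\e)\tr W,\qquad\EE f^2=2(\tr W)^2+2\e\tr W^2,\\
\EE\|SA\|^2=(n+\e)^2\tr W,\\
\EE\|\pi_NS\pi_T\|^2=\mu^2\big((n+\e)^2-(\mu+\e)^2\big)=\mu^2(D+2\e r).
\end{gather*}
Integrating over $A$ by means of \eqref{moments}, we get:
$$\EE\,\mathcal H(P\otimes Q)=2D(D+1+2\e n)+2\mu^2(D+2\e r)-2D(n+\e)^2=4\e\mu^2r.$$
For $\e=1$ we have $S_-=0$ and $\EE\|S_+\|^2=(n-1)^2(n+2)^2$. For $\e=-1$ we have $S=S_-$ and $\EE\|S_-\|^2=n^2(n-1)^2$. This determines $\theta_+$ and $\theta_-$.
\end{proof}

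\begin{thm}\label{local}
Every row norm close enough to the Frobenius norm has $v\geq v_F$, with equality only for proportional $C_i$. There are arbitrarily close Euclidean norms, coupling only the first two rows, with $v<v_F$.
\end{thm}

\begin{proof}
Let $e_{ij}$ be the matrix units. Row norms correspond to $S=\sum e_{ii}\otimes S_i$, with $C_i=e^{-2S_i}$. The orbit of the Frobenius norm under $C_i\mapsto t_igC_ig^T$ has tangent space $\{S_i=u_i1+S_0\}$, with $u_i\in\RR$ and $S_0$ symmetric. A complement is given by the equations $\tr S_i=0$ and $\sum S_i=0$. By the implicit function theorem, every nearby row norm is in the orbit of a small element $S$ of this complement. There $S=S_+$, so Proposition \ref{hessian} gives $v>v_F$ unless $S=0$.

For the second statement take $S=t(e_{12}-e_{21})\otimes Q$, with $0\neq Q\in\Lambda$ and $t\neq0$ small.
\end{proof}

\section{Schubert problems and parity}\label{sec:schubert}

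Fix a row norm, and let $\alpha\in\{0,\ldots,\mu\}^n$ have sum $c$. Let $F_i\subset\RR^n$ be the span of $\alpha_i+1$ vectors with distribution $N(0,C_i)$, all these vectors being independent. We define:
$$\rho(\alpha)=\EE\,\mathrm{Card}\Big\{([a_1],\ldots,[a_n])\in\prod_iP(F_i)\ \Big|\ \dim\mathrm{span}(a_1,\ldots,a_n)=r\Big\}.$$
For the Frobenius norm this is a random Schubert problem of the kind studied by B\"urgisser and Lerario \cite{BL}.

The next lemma bounds all the $\rho(\alpha)$ by integrals against the same measure $\lambda$. Let $\pi_N$ be the orthogonal projection, for the row norm, onto the normal space of $Z$ at $A$. Let $\pi_i$ be the projection onto the $i$-th row, and put $t_i(A)=\tr(\pi_N\pi_i)$. Then:
\begin{equation}\label{leverage}
t_i\geq0,\qquad t_1+\cdots+t_n=c.
\end{equation}

\begin{lemma}\label{rice}
If $p$ of the $\alpha_i$ are equal to one, then:
$$\rho(\alpha)\leq\Big(\frac\pi2\Big)^{p/2}\int_Z\prod_it_i^{\alpha_i/2}\,d\lambda.$$
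\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the matrix whose columns are the vectors spanning $F_i$. For $x\in\prod S^{\alpha_i}$ let $\Phi(x)$ be the matrix with rows $\Gamma_ix_i$. Then $\EE\,\mathrm{Card}\,\Phi^{-1}(Z)=2^n\rho(\alpha)$.

For each $x$, the matrix $\Phi(x)$ is standard Gaussian for the row norm and is independent of $d_x\Phi$. In orthonormal frames of the spheres the partial derivatives $g_1,\ldots,g_c$ are independent, and $\alpha_i$ of them are standard Gaussian in the $i$-th row and zero elsewhere. The Kac--Rice formula for preimages of submanifolds \cite{Stecconi} expresses the expected cardinality as the integral, over $x$ and $A\in Z$, of the density of $\Phi(x)$ at $A$ times $\EE\big(|\det\pi_Nd_x\Phi|\ \big|\ \Phi(x)=A\big)$. Hence:
\begin{equation}\label{kr}
\rho(\alpha)=\prod_i\frac{|S^{\alpha_i}|}{2(2\pi)^{\alpha_i/2}}\int_Z\EE\,|\det(\pi_Ng_1,\ldots,\pi_Ng_c)|\,d\lambda.
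\end{equation}

By Hadamard's inequality and independence, the integrand is at most
$$\prod_j\big(\EE\|\pi_Ng_j\|^2\big)^{1/2}=\prod_it_i^{\alpha_i/2}.$$
The $i$-th constant in \eqref{kr} equals $1/\EE|g|^{\alpha_i}$ for a standard real Gaussian $g$. It is $\sqrt{\pi/2}$ if $\alpha_i=1$, and at most one otherwise.
\end{proof}

Let $\beta=(\beta_1,\ldots,\beta_\ell)$ be a list of integers in $\{1,\ldots,\mu\}$ with sum $c$, of which $p$ are equal to one. Its \emph{exponent} is:
$$\eta(\beta)=\ell-\frac p2\leq\frac c2.$$
Equality holds exactly when all the $\beta_j$ are $1$ or $2$. A \emph{placement} of $\beta$ in a set $H$ of rows is a choice of distinct $i_1,\ldots,i_\ell\in H$. It determines the vector $\alpha$ with $\alpha_{i_j}=\beta_j$ and all other entries zero.

\begin{prop}\label{sum}
Let $H$ be a set of $k$ rows and $0<\rho_0\leq1$. If $\rho(\alpha)\geq\rho_0$ for every placement of $\beta$ in $H$, then:
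$$v\geq\rho_0\,(4\mu)^{-\mu^2}k^{\eta(\beta)}.$$
\end{prop}

\begin{proof}
If $k<\ell$, then $k^{\eta(\beta)}\leq c^{c/2}=\mu^c$ and the claim follows from $v\geq1$. Otherwise there are $\ell!\binom k\ell\geq(k/e)^\ell$ placements. By \eqref{leverage}:
$$\sum_{i\in H}t_i^{1/2}\leq(ck)^{1/2},\qquad\sum_{i\in H}t_i^{b/2}\leq c^{b/2}\quad\textrm{for }b\geq2.$$
Summing Lemma \ref{rice} over the placements we obtain:
$$\rho_0\Big(\frac ke\Big)^\ell\leq\Big(\frac\pi2\Big)^{p/2}\int_Z\prod_{j=1}^\ell\Big(\sum_{i\in H}t_i^{\beta_j/2}\Big)d\lambda\leq\Big(\frac{\pi k}2\Big)^{p/2}\mu^c\,v.$$
Since $p\leq\ell\leq c$ and $e\sqrt{\pi/2}<4$, the claim follows.
\end{proof}

We now produce real solutions by parity. Let $s_\nu$ denote the Schur polynomials and $e_j$ the elementary symmetric polynomials (see \cite{Fulton} for the facts used below). Let $K(\beta)$ be the Kostka number of shape $(\mu^\mu)$ and content $\beta$, that is, the coefficient of $y^\beta$ in $s_{(\mu^\mu)}(y)$. It does not depend on $n$.

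\begin{lemma}\label{odd}
If $K(\beta)$ is odd, then $\rho(\alpha)\geq1$ for every placement of $\beta$ and every row norm.
\end{lemma}

\begin{proof}
Almost surely the $F_i$ are generic in the Zariski sense, so Kleiman's transversality theorem \cite{Kleiman} applies to their complexifications. In $(\CC\mathrm P^{n-1})^n$ the tuples of rank at most $r$ form a variety of codimension $c$, and those of smaller rank have larger codimension. Thus $\prod P(F_i\otimes\CC)$ contains finitely many tuples of rank $r$ and none of smaller rank. It follows that taking the span is a bijection from these tuples to the complex $r$-planes meeting every $F_i\otimes\CC$ nontrivially.

The $i$-th condition on the $r$-plane is the special Schubert condition of codimension $\mu-\alpha_i$. By Pieri's rule, the number of solutions is the coefficient of $\prod y_i^{\mu-\alpha_i}$ in
$$s_{(\mu^r)}(y_1,\ldots,y_n)=(y_1\cdots y_n)^\mu\,s_{(\mu^\mu)}(y_1^{-1},\ldots,y_n^{-1}).$$
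This coefficient is $K(\beta)$. If it is odd, complex conjugation fixes a solution.
\end{proof}

\begin{lemma}\label{kostka}
If $2\leq\mu\leq6$, there is a list $\beta$ with $K(\beta)$ odd and $\eta(\beta)=\mu^2/2$. If $2\leq2^s\leq\mu$, there is one with $K(\beta)$ odd and $\eta(\beta)\geq(s-\frac12)2^s+1$.
\end{lemma}

\begin{proof}
The square shape is self-conjugate, so $K(\beta)$ is the coefficient of $s_{(\mu^\mu)}$ in $\prod e_{\beta_j}$. Modulo two, this is a product of Stiefel--Whitney classes on the Grassmannian of $\mu$-planes in $\RR^{2\mu}$. We evaluate it with alternants, in the manner of Stong \cite{Stong}.

We work in $\mathbb F_2[x_1,\ldots,x_\mu]/(x_1^{2\mu},\ldots,x_\mu^{2\mu})$. For a set $B$ of $\mu$ integers between $0$ and $2\mu-1$, let $[B]=\det(x_i^b)_{1\leq i\leq\mu,\,b\in B}$. The bialternant formula gives:
$$[0,\ldots,\mu-1]\cdot\prod_je_{\beta_j}=K(\beta)\,[\mu,\ldots,2\mu-1].$$
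If $q$ is a power of two, then $e_j^q=e_j(x_1^q,\ldots,x_\mu^q)$. So $[B]e_j^q$ is the sum of the $[B']$ obtained by adding $q$ simultaneously to $j$ elements of $B$. Outcomes with a repeated element, or with an element above $2\mu-1$, contribute zero. We omit the commas, and write $\mathrm a=10$ and $\mathrm b=11$.

For $\mu=2,3,5$ we use $e_2^2$, $e_1e_2^4$ and $e_1e_2^{12}$ respectively:
\begin{gather*}
[01]\xrightarrow{e_2^2}[23],\qquad\qquad[012]\xrightarrow{e_2^4}[245]\xrightarrow{e_1}[345],\\
[01234]\xrightarrow{e_2^8}[23489]\xrightarrow{e_2^4}[46789]\xrightarrow{e_1}[56789].
\end{gather*}

For $\mu=4$ we use $e_1^2e_2^7$:
\begin{align*}
[0123]\xrightarrow{e_2}[0134]&\xrightarrow{e_2^2}[1245]+[1236]+[0345]+[0156]\\
&\xrightarrow{e_1^2}[1247]+[1346]+[0167]+[1256]+[0347].
\end{align*}
The remaining factor $e_2^4$ sends each of the first three terms to $[4567]$, and the last two to zero.

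For $\mu=6$ we use $e_1^6e_2^{15}$:
\begin{align*}
[012345]&\xrightarrow{e_2}[012356]\\
&\xrightarrow{e_2^2}[013467]+[013458]+[012378]+[123456]+[012567]\\
&\xrightarrow{e_1^2}[01237\mathrm a]+[023567]+\cdots
\end{align*}
In the last step $[123467]$ occurs twice and cancels. The dots stand for sets whose multiset of residues modulo four differs from that of $\{6,\ldots,11\}$. We may drop them, because the remaining factors preserve these residues. Multiplying the two displayed terms by $e_2^8$ gives:
$$[23789\mathrm a]+[1278\mathrm{ab}]+[0279\mathrm{ab}]+[35678\mathrm a]+[25678\mathrm b]+[0567\mathrm{ab}].$$
Applying $e_2^4$ and then $e_1^4$, these six terms reach $[6789\mathrm{ab}]$ in $2,1,1,2,2,1$ ways respectively. The total is odd. In all five cases only $e_1$ and $e_2$ were used, so $\eta(\beta)=\mu^2/2$.

For the second statement put $L=2^s$ and $u=e_1e_2e_4\cdots e_{L/2}$, and suppose first that $\mu=L$. Then:
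$$[0,\ldots,L-1]\,e_L\,u^L=[1,\ldots,L]\;u(x_1^L,\ldots,x_L^L).$$
Looking at residues modulo $L$, the only way to reach $[L,\ldots,2L-1]$ is to add $L$ once to each of $1,\ldots,L-1$. So we need the coefficient of $x_1\cdots x_{L-1}$ in $u$. It is the multinomial coefficient $\binom{L-1}{1,2,4,\ldots,L/2}$, which is odd by Lucas' theorem. The product $e_Lu^L$ has $sL+1$ factors, $L$ of which are $e_1$, so its exponent is $(s-\frac12)L+1$.

If $\mu>L$, let $\nu$ be the complement of $(L^L)$ in $(\mu^\mu)$. The coefficient of $s_{(\mu^\mu)}$ in $e_Lu^Ls_\nu$ equals the coefficient of $s_{(L^L)}$ in $e_Lu^L$, which is odd. In $\mu$ variables $s_\nu$ is an integer polynomial in $e_1,\ldots,e_\mu$. Hence the coefficient is still odd with one of its monomials in place of $s_\nu$. The additional factors only increase the exponent.
\end{proof}

\section{Asymptotic analysis}\label{sec:asy}

\begin{thm}\label{asy}
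Let $2\leq\mu<n$. Every row norm satisfies:
\begin{align*}
v&\geq(4\mu)^{-\mu^2}n^{\mu^2/2}&&\textrm{if }\mu\leq6,\\
v&\geq(4\mu)^{-\mu^2}n^{(s-1/2)2^s+1}&&\textrm{if $s$ is an integer with }2\leq2^s\leq\mu.
\end{align*}
\end{thm}

\begin{proof}
Take $\beta$ from Lemma \ref{kostka}. By Lemma \ref{odd}, Proposition \ref{sum} applies to the set of all rows with $\rho_0=1$.
\end{proof}

\begin{remark}\label{seven}
Parity does not give the exponent $\mu^2/2$ for $\mu=7$. In the ring used above $e_1^{16}=e_2^{16}=0$, so a nonzero monomial in $e_1$ and $e_2$ has degree at most $45<49$. Some other reason for the existence of real solutions is needed, and comparability of the rows supplies one.
\end{remark}

\begin{thm}\label{comparable}
For every $\mu\geq2$ there is $\gamma_\mu>0$ with the following property. Let $n>\mu$, let $C_0$ be positive definite and let $\kappa\geq1$. If $C_0\preceq C_i\preceq\kappa^2C_0$ for all $i$ in a set $H$ of $k$ rows, the other $C_i$ being arbitrary, then:
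$$v\geq\gamma_\mu\,\kappa^{-2\mu^4}k^{\mu^2/2}.$$
\end{thm}

\begin{proof}
Let $\beta=(1,\ldots,1)$, of length $c$. Let $\rho_*$ be the value of $\rho(\beta)$ for the Frobenius norm on $c\times c$ matrices. We first check that $\rho_*>0$.

The normal space at $A$ is $\ker A^T\otimes\ker A$. The matrices supported on the $i$-th row project onto $l_i\otimes\ker A$, where $l_i$ is the projection of the $i$-th coordinate vector to $\ker A^T$. For almost every $A\in Z$, any $\mu$ of the $l_i$ are independent. Divide the $c$ rows into $\mu$ groups of $\mu$, and tensor the $l_i$ of the $j$-th group with the $j$-th vector of a basis of $\ker A$. This gives a basis of the normal space with one vector from each row. So the integrand in \eqref{kr} is positive almost everywhere, and $\rho_*>0$.

Now consider a placement of $\beta$ in $H$, and condition on the $n-c$ lines $F_i$ with $\alpha_i=0$. Almost surely they span a subspace $U$ of dimension $n-c$. The count defining $\rho(\alpha)$ is then the count for the $c\times c$ problem given by the images in $\RR^n/U$ of the remaining $2c$ vectors.

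Choose coordinates on $\RR^n/U$ in which the image of $N(0,C_0)$ is standard. The $2c$ images are independent Gaussian vectors with covariances between the identity and $\kappa^2$ times the identity. Each has density at least $\kappa^{-c}$ times the standard density. Hence $\rho(\alpha)\geq\kappa^{-2c^2}\rho_*$, and Proposition \ref{sum} gives the statement with $\gamma_\mu=(4\mu)^{-\mu^2}\min(\rho_*,1)$.
\end{proof}

\end{document}
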